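# Minimax estimation of sparse transition matrices for time-varying vector autoregressions with smooth autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Qiu and Chen (2017) study $d$-dimensional time-varying vector autoregressions whose autocovariances are entrywise twice differentiable and whose transition matrices have $\ell^\alpha$-sparsity $s$, $0\le\alpha<1$. Their entrywise error bound is $MK\delta$, where $\delta=(\log d/n)^{2/5}$ and $M,K$ bound the matrix $\ell^1$ norms of the transition and inverse covariance matrices. We study how far it can be improved when these norm bounds hold at all times, $d\ge n$, $8\le M\le s^{1/(2-\alpha)}$, $K\ge 8$, and $s(M^{1/5}\delta)^{1-\alpha}$ is small. The product $MK$ can be replaced by its fifth root. This is optimal if $K$ lies below both an explicit saturation level and a fixed power of $M$. In the matrix $\ell^1$ norm, the minimax rate is $s(M^{1/5}\delta)^{1-\alpha}$, free of $K$. If neither norm is constrained, we attain the entrywise rate $s^{1/(5-2\alpha)}(\log d/n)^{(2-\alpha)/(5-2\alpha)}$, which is optimal when $s$ grows as a power of $n/\log d$. For $\alpha>0$, the exponent $2/5$ is then unattainable even with a large constant $s$.

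## 1. Introduction

The time-varying vector autoregression (TV-VAR)
$$
\mathbf x_i=A_i\mathbf x_{i-1}+\mathbf e_i,\qquad \mathbf x_i\in\mathbb R^d, \tag{1.1}
$$
describes a panel of time series whose lead-lag relations drift. When $d$ is large, recovering $A_i$ from $\mathbf x_1,\dots,\mathbf x_n$ requires both sparsity and smoothness in time. Ding, Qiu and Chen [7] impose sparsity on $A_i$. They impose smoothness on the entries of the autocovariances $\Sigma_{i,l}=\mathbb E(\mathbf x_i\mathbf x_{i+l}^\top)$, $l=0,1$. With the best bandwidth, their Theorem 3.2 gives the bounds
$$
MK\delta,\qquad s(MK\delta)^{1-\alpha},\qquad s(MK\delta)^{2-\alpha},\qquad\text{where }\delta=(\log d/n)^{2/5}, \tag{1.2}
$$
for the entrywise, spectral and normalized squared Frobenius losses. Here $M$ and $K$ bound the matrix $\ell^1$ norms of $A_i$ and $\Sigma_{i-1,0}^{-1}$. Both can grow polynomially in $n$ while the process stays uniformly stable.

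These factors go back to the stationary estimator of Han, Lu and Liu [8], and $K$ is often assumed to be bounded; see e.g. [13]. Since the stationary lasso bounds of [1] do not contain them, one might expect them to be removable. Entrywise smoothness of covariances is a common assumption [14, 4], but the minimax results that we know for sparse time-varying models put the smoothness on the parameter being estimated [9, 10]. The recent local lasso theory of [3] does the same. Thus those results do not decide the question.

We show that the factors can be reduced but not removed. Define
$$
\lambda=M^{1/5}\delta,\qquad K_*=(s\lambda^{-\alpha})^{5/(10-4\alpha)},\qquad \bar K=K\wedge K_*,\qquad \psi=(M\bar K)^{1/5}\delta. \tag{1.3}
$$
Under the assumptions of [7], with $K$ uniform in time and in the regime (3.4) below, we attain the bounds $\psi$, $s\lambda^{1-\alpha}$ and $s\lambda^{2-\alpha}$ in place of (1.2). The entrywise bound $\psi$ is optimal up to a factor of order $\bar K^{C/\log M}$, which is bounded when $\bar K$ is at most a fixed power of $M$. The bound $s\lambda^{1-\alpha}$ also holds in the matrix $\ell^1$ norm, where it is optimal up to constants.

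The cause is a loss of derivatives. Lemma 3.1 of [7] passes smoothness from the transition matrices to the covariances. We prove a converse: two derivatives of the covariances yield Hölder smoothness of order $2-\alpha$ for the transition matrices, and no higher order is valid for all $s$. In our extremal example, one coefficient moves quickly while every lag-zero and lag-one covariance involving either of its two series stays constant.

Section 2 describes the estimator, Section 3 states the results, and Section 4 contains the proofs.

We use the notation of [7]. For a matrix, $\rho(\cdot)$, $|\cdot|_F$ and $|\cdot|_\infty$ are the spectral, Frobenius and entrywise maximum norms. The largest absolute row and column sums are $|\cdot|_{\ell^1}$ and $|\cdot|_{\ell^\infty}$. Vector norms are $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$, and $0^0=0$. We write $\Delta_mf_i=f_{i+m}-f_i$, with iterates $\Delta_m^2,\Delta_m^3$. Constants $c,C>0$ depend only on $\alpha$, the stability bound $\bar\rho$ and the sub-Gaussian norm of the innovations.

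## 2. Method and algorithm

Fix a time $i_0\in[n/2,n]$ and two window lengths,
$$
N_0=\lceil\lambda^{-2}\log d\rceil,\qquad N=\lceil\psi^{-2}\log d\rceil\le N_0 .
$$
For $i_0-3N-1\le i\le i_0$ and $l=0,1$, extrapolate the autocovariances linearly from earlier data:
$$
\hat\Sigma_{i-1,l}=\frac1{N_0}\sum_{m=6N_0+1}^{7N_0}\big(2\mathbf x_{i-1-m}\mathbf x_{i-1-m+l}^\top-\mathbf x_{i-1-2m}\mathbf x_{i-1-2m+l}^\top\big).
$$
The $j$th row of the pilot estimator $\tilde A_i$ solves a linear program of the type used in [8, 7]:
$$
\text{minimize }|\mathbf u|_1\quad\text{subject to}\quad \big|[\hat\Sigma_{i-1,1}]_{*j}-\hat\Sigma_{i-1,0}\mathbf u\big|_\infty\le\tau . \tag{2.1}
$$
Here $\tau$ is a sufficiently large constant multiple of $\lambda$. An infeasible row is set to zero.

Next, form the residuals $\hat{\mathbf e}_i=\mathbf x_i-\tilde A_i\mathbf x_{i-1}$ and put
$$
H_i=\tilde A_i+\hat{\mathbf e}_i\hat{\mathbf e}_{i-1}^\top,\qquad 
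\hat A=\frac1N\sum_{m=1}^N\big(3H_{i_0-m}-3H_{i_0-2m}+H_{i_0-3m}\big). \tag{2.2}
$$
This correction uses the lagged innovation as an instrument, so no inverse covariance matrix is estimated. For stationary models, that idea appears in Dettaa and Wang [5], who build on work of Dufour and Wang. The weights in (2.2) reproduce quadratic trends. The tuning depends on $(\alpha,s,M,K)$, and we do not study adaptation.

## 3. Asymptotic properties

### 3.1. Smoothness of the transition matrices

Fix $\alpha\in[0,1)$ and $\bar\rho\in(0,1)$, and let $n\ge3$. We consider the causal solution of (1.1) with $\rho(A_i)\le\bar\rho$ for all $i\le n$, under the following assumptions.

1. For $1\le i\le n$, $A_i\in\mathcal G_\alpha(s,M)$. That is, each row and each column $\mathbf a$ of $A_i$ satisfies $\sum_k|a_k|^\alpha\le s$ and $|\mathbf a|_1\le M$.
2. For $l=0,1$ and $0\le i\le n-l$, $\Sigma_{i,l}=\Sigma_l(i/n)$, where the entries of $\Sigma_l(\cdot)$ have first and second derivatives bounded by $1$.
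3. The components $e_{ij}$ are iid and sub-Gaussian, with mean zero and variance one.
4. For $0\le i<n$, $|\Sigma_{i,0}^{-1}|_{\ell^1}\le K$. The value $K=\infty$ is allowed.

Assumptions 1–3 are those of [7] with normalized constants. Assumption 4 is uniform in time, whereas (1.2) involves this norm only at the time of interest. Let $\mathcal P=\mathcal P_\alpha(s,M,K)$ be the resulting class of sequences $(A_i)$.

**Theorem 3.1.** *Let $(A_i)\in\mathcal P$ with $M,K\ge1$. Let $\mathbf a_i^\top$ be a fixed row of $A_i$, and put $h=m/n$. Whenever the time indices lie in $\{1,\dots,n\}$,*
$$
|\Delta_m\mathbf a_i|_2\le2Mh, \tag{3.1}
$$
$$
|\Delta_m^2\mathbf a_i|_2\le C\sqrt s\,(Mh^2)^{1-\alpha/2}, \tag{3.2}
$$
$$
|\Delta_m^3A_i|_\infty\le CMKh^2. \tag{3.3}
$$

The bounds (3.2) and (3.3) compete for the bias of (2.2). At the optimal window length they cross at $K=K_*$.

### 3.2. Rate of convergence

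From now on we assume
$$
d\ge n,\qquad 8\le M\le s^{1/(2-\alpha)},\qquad 8\le K\le\infty,\qquad s\lambda^{1-\alpha}\le c_0, \tag{3.4}
$$
where $c_0$ is a sufficiently small constant. The upper limit on $M$ costs nothing: by (4.3) below, sparsity and stability already bound the row and column sums by $s^{1/(2-\alpha)}$. The last condition holds eventually whenever the spectral bound in (1.2) tends to zero.

Let $\check A$ be a point of $\mathcal G_\alpha(s,M)$ nearest to $\tilde A_{i_0}$, with distance measured by the largest Euclidean norm of a row.

**Theorem 3.2.** *Assume (3.4) and $n/2\le i_0\le n$. For every $(A_i)\in\mathcal P$, with probability at least $1-2d^{-1}$,*
$$
|\hat A-A_{i_0}|_\infty\le C\psi, \tag{3.5}
$$
$$
|\tilde A_{i_0}-A_{i_0}|_{\ell^1}\vee\rho(\check A-A_{i_0})\le Cs\lambda^{1-\alpha},\qquad d^{-1}|\tilde A_{i_0}-A_{i_0}|_F^2\le Cs\lambda^{2-\alpha}. \tag{3.6}
$$

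The estimators $\hat A$ and $\tilde A_{i_0}$ need only linear programming. We do not claim that $\check A$ is efficiently computable.

### 3.3. Lower bounds

Let $\mathbf f_m=m^{-1/2}(1,\dots,1)^\top\in\mathbb R^m$. For a block $Z$ of $m$ coordinates, write $\bar Z=\mathbf f_m^\top Z$.

**Example 3.1 (A hidden moving edge).** Fix positive integers $b,L,q,J$, and put $p=b^L$ and $r=\bar\rho/4$. In the two displays below, the left side is taken at time $i$ and the blocks on the right at time $i-1$. Each $e$ denotes the standard Gaussian innovation of the block on the left.

A *unit* has a scalar root $T_0=W_0$ and a block $V$ of size $p$, both pure noise. It also has a chain of scalars $W_l$ and a tree of blocks $T_l$ of size $b^l$:
$$
W_l=rW_{l-1}+e,\qquad T_l=r\,T_{l-1}\otimes\mathbf f_b+rV\,\mathbb I(l=L)+e,\qquad 1\le l\le L .
$$
Write $W=W_L$ and $Z=T_L$. Let $\kappa=\mathrm{Cov}(\bar Z,W)/\mathrm{Var}(W)$, $R=\bar Z-\kappa W$ and $\sigma^2=\mathrm{Var}(R)$.

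Take $J$ independent units, indexed by a superscript $\nu$, and a curve $\theta:\mathbb R\to\mathbb R^J$ of constant Euclidean norm $\eta$. Add a block $U$ of size $q$ and a scalar $Y$:
$$
U=\mathbf f_q\sum_\nu\theta_\nu\Big(\frac{i+1}n\Big)\bar V^\nu+e,\qquad 
Y=r\bar U-\frac{r^2}{\sigma^2}\sum_\nu\theta_\nu\Big(\frac in\Big)R^\nu+e. \tag{3.7}
$$
Any remaining coordinates are pure noise. The coefficient of $W^\nu$ in the equation for $Y$ is $r^2\kappa\sigma^{-2}\theta_\nu(i/n)$.

**Lemma 3.3.** *In Example 3.1, $r^{2L}/2\le\kappa\le1$ and $1\le\sigma^2\le2$. Every entry of $\Sigma_{i,0}$ and $\Sigma_{i,1}$ is constant in $i$, except those between $U$ and $Z^\nu$ and between $V^\nu$ and $U$. The varying entries equal $r\theta_\nu((i+1)/n)/\sqrt{pq}$ and $\theta_\nu((i+2)/n)/\sqrt{pq}$, respectively.*

Thus Assumption 2 sees the motion of $\theta$ only after division by $\sqrt{pq}$, which we will take close to $M\bar K$.

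**Theorem 3.4.** *Assume (3.4), $n/2\le i_0\le n$ and Gaussian innovations. For suitable constants, put $\psi_-=c\,\bar K^{-C/\log M}\psi$. Every estimator $A^\circ$ satisfies*
$$
\sup_{\mathcal P}\mathbb P\big(|A^\circ-A_{i_0}|_\infty>\psi_-\big)\ge\tfrac12,\qquad 
\sup_{\mathcal P}\mathbb P\big(|A^\circ-A_{i_0}|_{\ell^1}>cs\lambda^{1-\alpha}\big)\ge\tfrac12 .
$$

Hence $s\lambda^{1-\alpha}$ is the minimax rate in the matrix $\ell^1$ norm. For the entrywise loss, let $\mathcal R$ be the infimum of the error bounds that some estimator meets with probability at least $3/4$ throughout $\mathcal P$.

**Corollary 3.5.** *Under the conditions of Theorem 3.4, the following hold for fixed $B,\varepsilon>0$. The implied constants may depend on $B$ and $\varepsilon$.*

*(i) If $\bar K\le M^B$, then $\mathcal R\asymp(M\bar K)^{1/5}(\log d/n)^{2/5}$.*

*(ii) Let $M=s^{1/(2-\alpha)}$ and $K=\infty$, so that neither norm is constrained. If $\alpha=0$ or $s\ge(n/\log d)^\varepsilon$, then*
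$$
\mathcal R\asymp s^{\frac1{5-2\alpha}}\Big(\frac{\log d}n\Big)^{\frac{2-\alpha}{5-2\alpha}} .
$$
*The upper bound holds without either of these two conditions.*

*(iii) With $M,K$ as in (ii) and $s$ a sufficiently large constant, $\mathcal R\ge(\log d/n)^{\frac{2-\alpha}{5-2\alpha}+\varepsilon}$ once $n/\log d$ is large.*

The exponent $(2-\alpha)/(5-2\alpha)$ decreases from $2/5$ towards $1/3$ as $\alpha$ increases. The processes that prove (iii) are locally stationary in the sense of [7, Definition 3.1]. They also show that the power $h^{2-\alpha}$ in (3.2) cannot be raised, even if the constant may depend on $s$ and $M$. Both facts are verified after the proof of the corollary.

We leave two questions open. The first is whether the powers of $M$ in the spectral and Frobenius bounds are necessary. The second is the exact entrywise exponent for a given constant $M$ and $K=\infty$. For $\alpha>0$ it does depend on $M$. Indeed, if all $A_i$ have row and column sums at most $1/2$, then $|\Sigma_{i,0}-I|_{\ell^1}\le1/3$. Assumption 4 then holds with $K=3/2$, and the exponent $2/5$ is attained.

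### 3.4. Pattern recovery

Let $S=\operatorname{supp}(A_{i_0})$ and $S(u)=\{(j,k):|A_{i_0,jk}|>u\}$. Theorem 3.3 of [7] recovers $S(u)$ without false positives for $u$ of order $MK\delta$. Let $u_\sharp$ be the right side of (3.5), and put $\hat S=\{(j,k):|\hat A_{jk}|>u_\sharp\}$.

**Theorem 3.6.** *Under the conditions of Theorem 3.2, $S(2u_\sharp)\subset\hat S\subset S$ with probability at least $1-2d^{-1}$. With Gaussian innovations, every selector $S^\circ$ satisfies*
$$
\inf_{\mathcal P}\mathbb P\big(S(\psi_-)\subset S^\circ\subset S\big)\le\tfrac12 .
$$

In the weak signal class of [7], at most a fraction $L_du^\beta$ of the nonzero entries have modulus below $u$, for $u<u_0$. If $2u_\sharp<u_0$, the first event therefore gives a false positive rate of zero and a false negative rate of at most $L_d(2u_\sharp)^\beta$.

## 4. Proofs

Write $\Gamma_i=\Sigma_{i-1,0}$. Then $I\preceq\Gamma_i\preceq(1-\bar\rho^2)^{-1}I$ and $\Gamma_iA_i^\top=\Sigma_{i-1,1}$. Put $\langle\mathbf v\rangle=(|\mathbf v|_1|\mathbf v|_2)^{1/2}$ and define the seminorm
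$$
|\mathbf u|_*=\max_{1\le i<n}\ \sup_{\mathbf v\ne0}\frac{n|\mathbf v^\top(\Gamma_{i+1}-\Gamma_i)\mathbf u|}{\langle\mathbf v\rangle}.
$$
The next lemma is a discrete form of Landau's inequality. The doubling step in the proof of (3.3) is the classical argument behind Marchaud's inequality; see [6, Chapter 2].

**Lemma 4.1.** $|\mathbf u|_*\le C\langle\mathbf u\rangle$.

**Proof of Lemma 4.1.** For nonzero $\mathbf u,\mathbf v$, let $a=|\mathbf u|_2|\mathbf v|_2$ and $a'=|\mathbf u|_1|\mathbf v|_1\ge a$. The sequence $\mathbf v^\top\Gamma_i\mathbf u$ is bounded by $Ca$, and its second differences are bounded by $a'/n^2$. Embed a given increment in a run of $m=\lceil\frac n2\sqrt{a/a'}\rceil\le n-1$ consecutive increments. Their average has modulus at most $2Ca/m$ and is within $(m-1)a'/n^2$ of the given increment. Both quantities are $O(\sqrt{aa'}/n)$. ∎

**Proof of Theorem 3.1.** *First differences.* Let the row index be $j$, fix $1<i<n$, and set $f(l)=\mathbb E(X_{lj}-\mathbf a_i^\top\mathbf x_{l-1})^2$. This is a linear combination of autocovariance entries whose coefficients have absolute sum at most $(1+M)^2$. Its second difference is thus at most $(1+M)^2/n^2$. Also
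$$
f(l)=1+(\mathbf a_l-\mathbf a_i)^\top\Gamma_l(\mathbf a_l-\mathbf a_i).
$$
Therefore $|\mathbf a_{i+1}-\mathbf a_i|_2^2+|\mathbf a_{i-1}-\mathbf a_i|_2^2\le(1+M)^2/n^2$. Summing increments gives (3.1).

*Second differences.* Label three times with spacing $m$ by $-,0,+$. For any sequence $\mathbf u_i$, the vector $\mathbf v=\mathbf u_+-2\mathbf u_0+\mathbf u_-$ satisfies
$$
\Gamma_0\mathbf v=\Delta_m^2(\Gamma\mathbf u)-(\Delta_m^2\Gamma)\mathbf u_0-\sum_\pm(\Gamma_\pm-\Gamma_0)(\mathbf u_\pm-\mathbf u_0). \tag{4.1}
$$
Multiplying by $\mathbf v^\top$, we get
$$
|\mathbf v|_2^2\le\big(|\Delta_m^2(\Gamma\mathbf u)|_\infty+h^2|\mathbf u_0|_1\big)|\mathbf v|_1+h\langle\mathbf v\rangle\sum_\pm|\mathbf u_\pm-\mathbf u_0|_* . \tag{4.2}
$$
With $\gamma=2(1-\alpha)/(2-\alpha)\in(0,1]$, Hölder's inequality gives
$$
|\mathbf u|_1\le\Big(\sum_k|u_k|^\alpha\Big)^{1/(2-\alpha)}|\mathbf u|_2^\gamma . \tag{4.3}
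$$
Take $\mathbf u_i=\mathbf a_i$, so that $|\Delta_m^2(\Gamma\mathbf u)|_\infty\le h^2$. Put $y=|\mathbf v|_2$, $D=4Mh$ and $s'=(4s)^{1/(2-\alpha)}$. By (3.1), both $y$ and $|\mathbf a_\pm-\mathbf a_0|_2$ are at most $D$. Then (4.2), (4.3) and Lemma 4.1 yield
$$
y^2\le2Mh^2s'y^\gamma+Chs'(yD)^{(1+\gamma)/2}\le Cs'Mh^2y^\gamma ,
$$
because $(yD)^{(1+\gamma)/2}\le y^\gamma D$. Since $2-\gamma=2/(2-\alpha)$, this is (3.2).

*Smoothness of the inverse.* Suppose $K<\infty$, and let $\boldsymbol\omega_i$ be the $k$th column of $\Gamma_i^{-1}$. Then $|\boldsymbol\omega_i|_1\le K$ and $|\boldsymbol\omega_i|_2\le1$. Taking maxima over all admissible $(i,m)$, with $h=m/n$, define the finite numbers
$$
z=\max\frac{|\Delta_m^2\boldsymbol\omega_i|_2}{Kh},\qquad w=\max\frac{|\Delta_m\boldsymbol\omega_i|_*}{K\sqrt h}.
$$
We have $\langle\Delta_m^2\boldsymbol\omega_i\rangle\le2K\sqrt{zh}$. As $\Gamma_i\boldsymbol\omega_i$ is constant, (4.2) gives $z^2\le4(1+w\sqrt z)$.

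To bound $w$, use one of the identities
$$
2\Delta_m\boldsymbol\omega_i=\Delta_{2m}\boldsymbol\omega_i-\Delta_m^2\boldsymbol\omega_i,\qquad 
2\Delta_m\boldsymbol\omega_i=\Delta_{2m}\boldsymbol\omega_{i-m}+\Delta_m^2\boldsymbol\omega_{i-m}.
$$
The first is available if $i+2m\le n$, and the second if $i>m$. In either case, the ratio defining $w$ is at most $w/\sqrt2+C\sqrt z$. If neither is available, then $h>1/3$ and Lemma 4.1 bounds the ratio by $C$. Hence $w\le C(1+\sqrt z)$. It follows that $z^2\le C(1+z)$, so $z\le C$.

*Third differences.* Label the times $i+lm$ by $l=0,1,2,3$, and put
$$
\mathbf g_l=\Gamma_l(\mathbf a_l-\mathbf a_0),\qquad \bar{\boldsymbol\omega}_l=\boldsymbol\omega_0+l(\boldsymbol\omega_1-\boldsymbol\omega_0).
$$
By (3.1), $|\mathbf g_l|_2\le CMh$. The second differences of $\mathbf g_l$ have entries at most $(1+M)h^2$, and $\mathbf g_0=0$. So $|\mathbf g_l-l\mathbf g_1|_\infty\le CMh^2$. Moreover, $|\boldsymbol\omega_l-\bar{\boldsymbol\omega}_l|_2\le CKh$ and $|\bar{\boldsymbol\omega}_l|_1\le5K$. The $k$th entry of $\mathbf a_l-\mathbf a_0$ is therefore
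$$
\boldsymbol\omega_l^\top\mathbf g_l=\bar{\boldsymbol\omega}_l^\top\mathbf g_l+O(MKh^2)=l\,\bar{\boldsymbol\omega}_l^\top\mathbf g_1+O(MKh^2).
$$
The main term is quadratic in $l$, so its third difference vanishes. This proves (3.3). ∎

For the remaining proofs, put $\zeta=s\lambda^{1-\alpha}\le c_0$. Conditions (1.3) and (3.4) imply
$$
\bar K^{2-\alpha}\psi^\alpha\le s,\qquad \bar K\psi\le\zeta,\qquad M\le K_*\le(n/\log d)^{1/3},\qquad M^2\le\zeta/\lambda . \tag{4.4}
$$
The first relation restates $\bar K\le K_*$ and is an equality if $\bar K=K_*$. Multiplying it by $(\psi/\bar K)^{1-\alpha}\le\lambda^{1-\alpha}$ gives the second. With $K=\infty$, these two give $K_*^{2-\alpha}\ge s$ and $K_*^{6/5}\delta\le1$, hence the third. For the fourth, $M\le s\le1/\lambda$ implies $M^2\le sM^\alpha\le s\lambda^{-\alpha}$. Taking $c_0$ small also ensures that $d$ is large, $\psi$ is small and $20N_0\le n/2$. In particular, all indices in Section 2 are admissible.

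The next lemma extends the argument of [7, Lemma 6.2] to general directions.

**Lemma 4.2.** *Let $\mathbf y_i$ be $\mathbf x_i$, or the process obtained by setting all innovations up to a fixed time to zero. Let $T\ge\log d$. Suppose $(w_i)$ has at most $3T$ nonzero terms and $|w_i|\le7/T$. Let $\mathbf u_i,\mathbf v_i$ be deterministic with Euclidean norm at most $2$, and let $l,l'\in\{0,1,2\}$. Then*
$$
Q=\sum_iw_i(\mathbf u_i^\top\mathbf y_{i-l})(\mathbf v_i^\top\mathbf y_{i-l'})
$$
*satisfies $|Q-\mathbb EQ|\le C\sqrt{\log d/T}$ with probability at least $1-d^{-6}$.*

**Proof of Lemma 4.2.** By the moving average representation, the linear map from the innovations $\boldsymbol\xi$ to $(\mathbf y_i)$ has operator norm at most $\sum_{m\ge0}\bar\rho^m$. Thus $Q=\boldsymbol\xi^\top F\boldsymbol\xi$, with $\rho(F)\le C/T$ and $|F|_F^2\le C/T$. The Hanson–Wright inequality [11, Theorem 1.1] states that
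$$
\mathbb P(|Q-\mathbb EQ|>x)\le2\exp\{-c\min(x^2/|F|_F^2,\ x/\rho(F))\}.
$$
It extends to infinite $\boldsymbol\xi$ by truncation. Take $x=C\sqrt{\log d/T}$. ∎

**Proof of Theorem 3.2.** *The pilot.* Each entry of $\hat\Sigma_{i-1,l}$ has bias at most $(7N_0/n)^2\le C\lambda/M$. The rows of $A_i$ have $\ell^1$ norm at most $M$ and Euclidean norm at most $1$. By Lemma 4.2 with $T=N_0$ and a union bound, with probability at least $1-3d^{-3}$,
$$
|\hat\Sigma_{i-1,0}-\Gamma_i|_\infty\le C\lambda,\qquad |\hat\Sigma_{i-1,1}-\hat\Sigma_{i-1,0}A_i^\top|_\infty\le\tau
$$
at all the times used. On this event, each row $\mathbf a$ of $A_i$ is feasible in (2.1). Its estimation error $\mathbf v$ therefore obeys
$$
|\mathbf v|_2^2\le\mathbf v^\top\Gamma_i\mathbf v\le2\tau|\mathbf v|_1+C\lambda|\mathbf v|_1^2 .
$$
At most $\zeta/\lambda$ entries of $\mathbf a$ exceed $\lambda$ in modulus, and the others have absolute sum at most $\zeta$. As in the usual analysis of the Dantzig selector [2], the inequality $|\mathbf a+\mathbf v|_1\le|\mathbf a|_1$ gives $|\mathbf v|_1\le2\sqrt{\zeta/\lambda}\,|\mathbf v|_2+2\zeta$. Hence $|\mathbf v|_1^2\le C\zeta(|\mathbf v|_1+|\mathbf v|_1^2)+8\zeta^2$. For small $c_0$, this yields
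$$
|\mathbf v|_1\le C\zeta,\qquad|\mathbf v|_2^2\le C\lambda\zeta\le1. \tag{4.5}
$$
This proves the two bounds for $\tilde A_{i_0}$.

*The spectral norm.* Let $E=\check A-A_{i_0}$. Its rows have squared Euclidean norm at most $Cs\lambda^{2-\alpha}$. In each row and column, the sum of $|E_{jk}|^\alpha$ is at most $2s$. Hölder's inequality gives $\sum_k|E_{jk}|^{2-\alpha}\le Cs\lambda^{2-2\alpha}$. By the Cauchy–Schwarz inequality,
$$
|E\mathbf u|_2^2\le\sum_j\Big(\sum_k|E_{jk}|^{2-\alpha}\Big)\Big(\sum_k|E_{jk}|^\alpha u_k^2\Big)\le C\zeta^2|\mathbf u|_2^2 .
$$
This completes (3.6).

*The correction.* All pilots are functions of the innovations up to time $i_1=i_0-6N_0$. Condition on those innovations, and suppose that (4.5) holds and $|\mathbf x_{i_1}|_2\le d^2$. The latter fails with probability $O(d^{-3})$.

Let $\mathbf x_i'$ solve (1.1) with $\mathbf x'_{i_1}=0$. This process is independent of the conditioning variables. Put $D_i=A_i-\tilde A_i$ and
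$$
\mathbf e_i'=\mathbf x_i'-\tilde A_i\mathbf x_{i-1}'=\mathbf e_i+D_i\mathbf x_{i-1}' .
$$
For $i\ge i_0-3N-2$, we have $|\mathbf x_i-\mathbf x_i'|_2\le\bar\rho^{N_0}d^2\le d^{-5}$, since $\lambda$ is small. By Chebyshev's inequality, all relevant entries of $\mathbf e_i'$ have modulus at most $d^2$, except with probability $O(d^{-2})$. Replacing $\hat{\mathbf e}_i$ by $\mathbf e_i'$ in (2.2) thus changes each entry by $O(d^{-3})=O(\psi)$.

After this replacement, the conditional mean of $H_i$ is
$$
\tilde A_i+\mathbb E\big[D_i\mathbf x_{i-1}'(\mathbf e_{i-1}+D_{i-1}\mathbf x_{i-2}')^\top\big]
=A_i+D_i\,\mathbb E(\mathbf x_{i-1}'\mathbf x_{i-2}'^\top)\,D_{i-1}^\top .
$$
By (4.5), the last term has entries $O(\lambda\zeta)=O(\psi)$. The random part of each entry of (2.2) is a sum of four forms covered by Lemma 4.2 with $T=N$. Consequently, with overall probability $1-O(d^{-2})\ge1-2d^{-1}$,
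$$
|\hat A-A_{i_0}|_\infty\le C\psi+\max_{m\le N}|\Delta_m^3A_{i_0-3m}|_\infty .
$$
Here $M(N/n)^2\le4\psi/\bar K$. If $\bar K=K$, then (3.3) bounds the last term by $C\psi$. If $\bar K=K_*$, write the third difference as a difference of two second differences. Then (3.2) bounds it by $C\sqrt s(\psi/K_*)^{1-\alpha/2}$, which equals $C\psi$ by the equality case of (4.4). ∎

**Proof of Lemma 3.3.** Let $v=\sum_{l=0}^Lr^{2l}$. Then $\mathrm{Var}(W)=v$, $\mathrm{Var}(\bar Z)=v+r^2$ and $\mathrm{Cov}(\bar Z,W)=r^{2L}$. Since $r\le1/4$, the bounds on $\kappa$ and $\sigma^2$ follow. Also $\mathrm{Cov}(W,R)=0$, and symmetry among the leaves gives $\mathrm{Cov}(Z,R)=\sigma^2\mathbf f_p$.

Assign level $l$ to $T_l$ and $W_l$, and levels $L-1,L,L+1$ to $V,U,Y$. Each edge raises both the time and the level by one. Variables with different values of "time minus level" are therefore independent. It suffices to compute covariances within a level and between consecutive levels, with that value fixed. The two equations in (3.7) then use the same vector $\theta$.

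The laws of the units do not involve $\theta$. Among variables of level $L-1$, the block $U$ is correlated only with the $V^\nu$. Direct calculation gives
$$
\mathrm{Cov}(U,V^\nu)=\theta_\nu\mathbf f_q\mathbf f_p^\top,\qquad \mathrm{Cov}(U,Z^\nu)=r\theta_\nu\mathbf f_q\mathbf f_p^\top,\qquad \mathrm{Cov}(U,W^\nu)=0,
$$
$$
\mathrm{Cov}(Z^\nu,Y)=r^2\theta_\nu\mathbf f_p-r^2\theta_\nu\mathbf f_p=0,\qquad\mathrm{Cov}(W^\nu,Y)=0 .
$$
The remaining terms depend on $\theta$ only through its constant norm:
$$
\mathrm{Cov}(U)=I+\eta^2\mathbf f_q\mathbf f_q^\top,\qquad \mathrm{Cov}(U,Y)=\{r(1+\eta^2)-r^3\eta^2/\sigma^2\}\mathbf f_q,
$$
$$
\mathrm{Var}(Y)=1+r^2(1+\eta^2)-r^4\eta^2/\sigma^2 .
$$
Restoring the time indices proves the lemma. ∎

**Proof of Theorem 3.4.** *The hypotheses.* Put $q=\lfloor M^2/16\rfloor\ge4$. We use Example 3.1 with two choices of $(b,L)$ and of an integer $k$.

- **Case A (entrywise loss).** Let $k=1$, $P=\lfloor\bar K^2/64\rfloor$, $L=1\vee\lceil\log P/\log q\rceil$ and $b=\lfloor P^{1/L}\rfloor$. Then $b\le q$ and $2^{-L}P\le p\le P$. Since $q\ge M^{1/3}$, we also have $L\le1+6\log\bar K/\log M$.
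- **Case B (matrix $\ell^1$ loss).** Let $k=\lfloor s\lambda^{-\alpha}/8\rfloor\ge1$ and $b=L=1$.

For small constants $c_1$ and then $c_2$, chosen below, set
$$
\mu=c_2(pq)^{1/10}\delta\le p^{1/10}\lambda\le\psi,\qquad h=\frac{c_1\log d}{n\mu^2}.
$$
If $c_0$ is small, then $1/n\le h\le1$. In both cases, (4.4) gives
$$
4kp^{1-\alpha/2}\mu^\alpha\le s/2,\qquad k\sqrt p\,\mu\le\zeta,\qquad k\vee q\le\zeta/\lambda,\qquad 8\sqrt p\le K. \tag{4.6}
$$

Let $m=\lceil d^{1/4}\rceil$ and $J=k(m+1)$. The example has at most $J(2L+3)p+q+1$ coordinates. This is at most $d$, because $kp\vee q\le d^{2/3}$ and $L\le1+\log d$.

Reserve a set $I_0$ of $k$ units, and split the others into $k$ groups of size $m$. Consider sets that contain one unit from each group. Let $\mathcal I$ be a maximal family of such sets in which any two differ in at least $k/2$ groups. The Gilbert–Varshamov count gives
$$
|\mathcal I|\ge m^k/(2^km^{k/2})\ge d^{k/10}.
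$$
Fix a smooth function $\phi$, supported in $[-1,1]$, with $\phi(0)=\pi/2$. For $I\in\mathcal I$, put
$$
\theta^I(t)=\mu\{\cos\varphi(t)\,\mathbf 1_{I_0}+\sin\varphi(t)\,\mathbf 1_I\},\qquad\varphi(t)=\phi\Big(\frac{t-i_0/n}h\Big).
$$
This curve has constant norm $\eta=\sqrt k\,\mu\le\zeta$ and at most $2k$ nonzero coordinates. We now check that the resulting sequences $(A_i^I)$ belong to $\mathcal P$.

*Stability.* The tree edges form a matrix of spectral norm $r$. So do the chain edges, and so do the edges $V\to Z$ and $U\to Y$ taken together. The two terms involving $\theta$ in (3.7) each have norm at most $\eta$. Thus $\rho(A_i^I)\le3r+2\eta\le\bar\rho$.

*Sparsity.* A group of $g$ equal entries with Euclidean norm $a$ contributes $g^{1-\alpha/2}a^\alpha$ to the sparsity sum and $\sqrt g\,a$ to the absolute sum. Each column consists of at most two groups with $g\le q$ and $a\le1$. Each row has at most two such groups, and at most $4k$ further groups with $g\le p$ and $a\le\mu$. Since $2q^{1-\alpha/2}\le s/2$ and $2\sqrt q\le M/2$, Assumption 1 follows from (4.6).

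*Smoothness.* By Lemma 3.3, the varying covariance entries are values of functions whose first two derivatives are at most
$$
\frac{C\mu}{h^2\sqrt{pq}}=\frac{Cc_2^5}{c_1^2}.
$$
Given $c_1$, choose $c_2\le1$ so that this is at most $1$.

*Inverse covariance.* Let $\Sigma^0$ be the lag-zero covariance for $\theta=0$. It dominates the identity and is block diagonal, with blocks of size at most $p+1$. So $|(\Sigma^0)^{-1}|_{\ell^1}\le\sqrt{2p}$.

The formulas in the proof of Lemma 3.3 give $\rho(\Sigma_{i,0}-\Sigma^0)\le r\eta+\eta^2\le\eta$. Both matrices dominate the identity, so their inverses also differ by at most $\eta$ in spectral norm. That difference is supported on $U$, $Y$ and the blocks $(Z^\nu,W^\nu)$ with $\nu\in I_0\cup I$. These are at most $2q+4kp$ coordinates. By (4.6),
$$
|\Sigma_{i,0}^{-1}|_{\ell^1}\le\sqrt{2p}+\sqrt{2kq}\,\mu+2k\sqrt p\,\mu\le8\sqrt p\le K .
$$

*Information.* Let $\mathbb P_I$ be the law of the data under $\theta^I$. Let $\mathbb P_0$ and $A^0$ correspond to the constant curve $\mu\mathbf 1_{I_0}$. The two coefficient sequences differ at $O(nh)$ times, and $|A_i^I-A^0|_F\le C\eta$. Apply the chain rule from a time before they first differ. It gives
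$$
\mathrm{KL}(\mathbb P_I,\mathbb P_0)\le\frac12\sum_i\mathbb E_I|(A_i^I-A^0)\mathbf x_{i-1}|_2^2\le Cnh\eta^2=Cc_1k\log d\le\frac14\log|\mathcal I|
$$
for small $c_1$. By Fano's inequality [12, Chapter 2], any rule for identifying $I$ has average error probability at least
$$
1-\frac{\max_I\mathrm{KL}(\mathbb P_I,\mathbb P_0)+\log2}{\log|\mathcal I|}\ge\frac12. \tag{4.7}
$$

*Separation.* At time $i_0$, the equation for $Y$ uses $\theta=\mu\mathbf 1_I$. In Case A, the coefficient of $W^\nu$ is zero for $\nu\notin I$. For $\nu\in I$ it equals
$$
a_*=r^2\kappa\sigma^{-2}\mu\ge c(r^2/2)^L\psi>2\psi_- , \tag{4.8}
$$
by the bound on $L$ and a suitable choice of the constants in $\psi_-$.

In Case B, the coefficient of $Z^\nu$ is $-r^2\sigma^{-2}\mu\,\mathbb I(\nu\in I)$. Distinct hypotheses thus differ by at least $kr^2\mu/2\ge c\zeta$ in the matrix $\ell^1$ norm.

In either case, an estimator whose error is less than half the separation identifies $I$. The theorem follows from (4.7). ∎

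**Proof of Corollary 3.5.** Theorems 3.2 and 3.4 give $\psi_-\le\mathcal R\le C\psi$, which proves (i). For the parameters in (ii), substitution in (1.3) gives
$$
\psi=s^{1/(5-2\alpha)}(\log d/n)^{(2-\alpha)/(5-2\alpha)}.
$$
If $\alpha=0$, then $K_*=M$. If $s\ge(n/\log d)^\varepsilon$, then (4.4) bounds $K_*$ by a fixed power of $M$. So (i) applies. Finally, $K_*^{-C/\log M}\ge(\log d/n)^{C/(3\log M)}$, which gives (iii) for large constant $M=s^{1/(2-\alpha)}$. ∎

We next verify the two facts stated after the corollary, using Case A with the parameters of (iii).

Freezing the coefficients at time $t$ changes only $U$ and $Y$. By (3.7), each of their coordinates at time $i$ changes by at most $C(\mu/h)|i/n-t|$ in $L^2$. Moreover, $\mu/h\le Cn\psi^3/\log d\to0$, because $(2-\alpha)/(5-2\alpha)>1/3$. This is the required local stationarity.

Now take $i_0=\lceil n/2\rceil$. The moving coefficient has a second difference of modulus $2a_*$ at spacing $\lceil nh\rceil$, and $h\le C\log d/(na_*^2)$. A version of (3.2) with a power $\gamma'>2-\alpha$ of $h$ would force $a_*=O((\log d/n)^{\gamma'/(2\gamma'+1)})$. For large constant $s$, this contradicts (4.8).

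**Proof of Theorem 3.6.** The first assertion follows from (3.5) and the triangle inequality. For the second, use Case A. By (4.8), the event $S(\psi_-)\subset S^\circ\subset S$ implies that $S^\circ$ contains the position $(Y,W^\nu)$ exactly when $I=\{\nu\}$. On this event the selector identifies $I$, so (4.7) applies. ∎
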